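\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cptp}{\mathrm{CPTP}_A}
\newcommand{\kb}[1]{|#1\rangle\langle#1|}

\title{\textbf{Exact asymptotics for non-resonant conversions\\ of symmetric distinguishability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salzmann, Datta, Gour, Wang, and Wilde showed that one binary quantum source converts into another at the ratio of their Chernoff divergences, when the trace distance to the target is measured in units of the target's discrimination error. We study the optimal conversion error itself. Our sources are finite dimensional, share an alphabet of any finite size, and have positive priors and positive, finite Chernoff divergences. The free operations are conditional doubly stochastic (CDS) maps or, for equal priors, quantum channels. Above an explicit threshold rate, given by $\alpha$-$z$ R\'enyi divergences, measuring the source and preparing the target is optimal up to an exponentially small relative error. The threshold lies strictly below the Chernoff ratio unless the sources satisfy a single-letter resonance condition. For almost every pair of sources, this yields a formula for the optimal number of target copies that is exact up to $o(1)$ before rounding. For full-rank states and CDS maps, the threshold cannot be lowered. For resonant pairs, which include all pairs of full-rank classical sources, we determine the number of copies up to a bounded term.
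\end{abstract}

\tableofcontents

\section{Introduction}

Resource theories compare two objects by asking how many copies of one can be made from copies of the other. The first answer is a rate. A rate does not say how the allowed error enters. Nor does it identify the best protocol, because protocols with very different errors can have the same rate. This paper takes up both points in the resource theory of symmetric distinguishability (RTSD) of Salzmann et al.~\cite{SDG}.

\subsection{Overview of the transformation problem}\label{sec:overview}

Fix an alphabet $\{1,\dots,k\}$ with $k\ge2$. A \emph{source} $\rho$ is an ensemble $(p_x,\rho_x)_x$ of states on a finite-dimensional space $\cH_\rho$. It is \emph{faithful} if every $\rho_x$ has full rank. We write
\[
\rho^{(n)}=\sum_x p_x\kb{x}\otimes\rho_x^{\otimes n},
\]
and denote by $P_n^\rho$ the minimum probability of error in guessing $x$ from the quantum part. The pairwise and multiple Chernoff divergences are
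\begin{equation}\label{eq:xi}
\xi_{xy}=-\ln\min_{0\le s\le1}\Tr\rho_x^s\rho_y^{1-s},\qquad \xi_\rho=\min_{x\ne y}\xi_{xy}.
\end{equation}
Logarithms are natural, and powers and logarithms of states are taken on their supports. A pair with $\xi_{xy}=\xi_\rho$ is called \emph{closest}.

Let $\sigma=(q_x,\sigma_x)_x$ be a target source. There are two classes of free operations. The class $\cptp$ consists of channels on the quantum part. The larger class CDS consists of maps $\sum_\pi\mathcal P_\pi\otimes\cE_\pi$, where $\mathcal P_\pi$ permutes the letters by $\pi$ and $(\cE_\pi)_\pi$ is a quantum instrument. For either class, set
\begin{equation}
\delta(n,m)=\min_{\mathcal N\text{ free}}\tfrac12\big\|\mathcal N(\rho^{(n)})-\sigma^{(m)}\big\|_1,\qquad
d'(n,m)=\frac{\delta(n,m)}{P_m^\sigma}.
\end{equation}
The second quantity is the minimum conversion error of \cite{SDG}. Both are nondecreasing in $m$, since copies can be discarded. Let $m^*(n,\eps)$ be the largest $m$ with $d'(n,m)\le\eps$.

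\medskip\noindent\textbf{Standing assumptions.} All priors are positive and $0<\xi_\rho,\xi_\sigma<\infty$. For $\cptp$ we also assume $p=q$. We put $R=\xi_\rho/\xi_\sigma$.
\medskip

Under these assumptions, the main theorem of \cite{SDG} says that $m^*(n,\eps)=Rn+o(n)$ for $k=2$ and every $\eps>0$. That paper also treats the degenerate binary cases, which we leave aside, and asks whether the rate is still $R$ for $k>2$.

Much is known about $P_n^\rho$. Its exponent is $\xi_\rho$, by \cite{ACM,NS} for two letters and by Li~\cite{Li} in general. Cheng and Liu~\cite{CL} determined it up to constant factors, and Lee and Lami~\cite{LL} found the optimal universal constant in its reduction to pairs. These results bear on conversions through the elementary bounds
\begin{equation}\label{eq:sandwich}
\frac{P_n^\rho}{P_m^\sigma}-1\le d'(n,m)\le\frac{P_n^\rho}{P_m^\sigma}.
\end{equation}
The lower bound is the converse argument of \cite{SDG}. The upper bound comes from measuring the source and preparing the target, as in Torgersen's comparison of classical experiments with total information~\cite{Tor}. The lower bound is vacuous whenever $P_n^\rho\le P_m^\sigma$. In particular, it gives no information at rates below $R$, and it cannot show that a small $\eps$ costs many more copies than $\eps=1$.

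Other refinements of rates for quantum dichotomies concern different regimes. They include finer asymptotics for commuting targets~\cite{LCR}, the strong converse exponent~\cite{BY}, and exact conversion between pairs of flat states~\cite{VTH}. To our knowledge, the leading constant of the optimal conversion error has not been determined before for generic noncommuting sources and targets.

\subsection{Main results}

The following hold under the standing assumptions, for every $k$, and for both classes of free operations unless stated otherwise.
\begin{itemize}
\item There is a single-letter threshold $r_0\le R$ such that, for every $r>r_0$ and some $c>0$,
\[
d'(n,m)=\big(1-O(e^{-cn})\big)\,\frac{P_n^\rho}{P_m^\sigma}\qquad\text{uniformly in }m\ge rn
\]
(Theorem~\ref{thm:main}). This is our main result, and it needs no assumption on ranks.
\item We have $r_0<R$ exactly when the conversion is \emph{non-resonant} (Lemma~\ref{lem:res}). For two faithful binary sources, resonance means that one explicit number in $(0,1]$ takes the same value on both.
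\item For non-resonant faithful sources whose closest pairs are noncommuting and satisfy a nonlattice condition,
\[
m^*(n,\eps)=\left\lfloor Rn+\frac1{\xi_\sigma}\ln\frac{\eps\,C_\sigma}{C_\rho\sqrt R}+o(1)\right\rfloor
\]
with explicit $C_\rho,C_\sigma$ (Corollary~\ref{cor:explicit}). Almost every pair of sources satisfies these hypotheses.
\item For faithful sources and CDS maps, the conclusion of the main result fails at every positive rate below $r_0$ (Theorem~\ref{thm:sharp}).
\item With or without resonance, $m^*(n,\eps)$ equals $Rn$ plus an explicit multiple of $\ln n$, up to $O(1)$ (Theorem~\ref{thm:bounded}). This answers the question of \cite{SDG} about larger alphabets. It is a short consequence of \eqref{eq:sandwich} and estimates of the kind proved in \cite{CL}.
\end{itemize}

The proof of the main result turns an arbitrary converter into a measurement with almost the same error. It uses the block Gram matrix of the source and the Bures $\chi^2$-divergence, a combination that we take from \cite{LL}. The additional ingredients are a stability estimate that tolerates singular Gram matrices and a bound on the overlaps that a converter can carry into the target. The word ``resonance'' is borrowed from \cite{KCT}, where a different matching condition removes a second-order loss.

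Section~\ref{sec:tools} collects the tools. Section~\ref{sec:main} proves the conversion theorems, and Section~\ref{sec:sharp} treats rates below the threshold. Examples and open questions follow. Three auxiliary proofs are placed in the appendices.

\section{Ingredients of the analysis}\label{sec:tools}

We write $\|\cdot\|$ for the operator norm and $\|M\|_t=(\Tr|M|^t)^{1/t}$. Quantities defined below for $\rho$ carry a label $\sigma$ when they refer to the target. We abbreviate $\xi=\xi_\rho$ and $P_n=P_n^\rho$.

\subsection{Levels, resonance, and the threshold rate}

For real $a,b$ with $a+b>0$, define
\begin{equation}
\phi_{xy}(a,b)=-2\ln\big\|\rho_x^{a/2}\rho_y^{b/2}\big\|_{2/(a+b)}.
\end{equation}
This is $+\infty$ for orthogonal states. For $a,b>0$ it equals $b$ times the $\alpha$-$z$ R\'enyi divergence~\cite{AD} with $\alpha=a/(a+b)$ and $z=1/(a+b)$. Let $\cQ=[0,1]^2\setminus\{(0,0)\}$.

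For each non-orthogonal pair, fix a minimiser $s=s_{xy}$ in \eqref{eq:xi}, with $s_{yx}=1-s_{xy}$. Define
\begin{equation}
\tau_{xy}=e^{\xi_{xy}}\rho_x^{s/2}\rho_y^{1-s}\rho_x^{s/2},\qquad u_{xy}=D(\tau_{xy}\|\rho_x),
\end{equation}
where $D$ is the Umegaki relative entropy. We call $u_{xy}$ the \emph{level} of the ordered pair.

\begin{lemma}\label{lem:phi}
Let $\rho_x,\rho_y$ be non-orthogonal, and let $s=s_{xy}$.
\begin{enumerate}
\item[(i)] The function $\phi_{xy}$ is real analytic. On $\cQ$ it is nonnegative and concave.
\item[(ii)] At $(s,1-s)$ it has value $\xi_{xy}$ and gradient $(u_{xy},u_{yx})$. Moreover, $u_{xy}=u_{yx}$ if $0<s<1$, $u_{xy}\le u_{yx}$ if $s=0$, and $u_{xy}\ge u_{yx}$ if $s=1$.
\item[(iii)] We have $\max(u_{xy},u_{yx})\le\xi_{xy}\le2\phi_{xy}\big(\frac s2,\frac{1-s}2\big)$. Both are equalities if $\rho_x^{s/2}$ and $\rho_y^{(1-s)/2}$ commute, and both are strict otherwise.
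\item[(iv)] If the two states are faithful and distinct, then $0<s<1$ and $u_{xy}>0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:phi}.

\begin{definition}
Let $U$ be the set of levels of the ordered closest pairs of $\rho$. The conversion $\rho\mapsto\sigma$ is \emph{resonant} if, for some $u\in U$ and some closest pair $(x,y)$ of $\sigma$, the number $u/\xi_\rho$ lies in the closed interval with endpoints $u^\sigma_{xy}/\xi_\sigma$ and $u^\sigma_{yx}/\xi_\sigma$. The \emph{threshold rate} is
\begin{equation}\label{eq:r0}
r_0=\max_{u\in U}\ \max_{x\ne y}\ \inf\left\{\frac{\xi_\rho+(a+b-1)u}{\phi^\sigma_{xy}(a,b)}\ :\ (a,b)\in\cQ,\ \phi^\sigma_{xy}(a,b)>0\right\}.
\end{equation}
\end{definition}

The numerators are nonnegative by Lemma~\ref{lem:phi}(iii). For a faithful binary source, put $\kappa_\rho=u_{12}/\xi_\rho$. Then $0<\kappa_\rho\le1$, with $\kappa_\rho=1$ exactly when the two states commute. Two such sources are resonant if and only if $\kappa_\rho=\kappa_\sigma$.

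\begin{lemma}\label{lem:res}
We have $r_0\le R$, with equality if and only if the conversion is resonant.
\end{lemma}
\begin{proof}
Orthogonal target pairs contribute zero to \eqref{eq:r0}. Fix $u\in U$ and any other target pair, and let $s=s^\sigma_{xy}$. At $(s,1-s)$ the quotient equals $\xi_\rho/\xi^\sigma_{xy}\le R$. The infimum therefore equals $R$ exactly when the pair is closest and $R\phi^\sigma_{xy}(a,b)-(a+b)u$ attains its maximum over $\cQ$ at $(s,1-s)$.

By concavity, the latter is equivalent to the first-order conditions. These read $Ru^\sigma_{xy}=u=Ru^\sigma_{yx}$ for $0<s<1$, and $Ru^\sigma_{xy}\le u\le Ru^\sigma_{yx}$ for $s=0$, with the inequalities reversed for $s=1$. Divide by $\xi_\rho$ and use Lemma~\ref{lem:phi}(ii).
\end{proof}

\subsection{Gram matrices and the Bures distance}

The Bures distance between positive semidefinite operators is
\[
\beta(G,G')=\min\big\{\|S-S'\|_2:\ S^\dagger S=G,\ S'^\dagger S'=G'\big\}.
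\]
It is a metric and contracts under channels. Given any such factors $S,S'$, it equals $\min_V\|VS-S'\|_2$ over isometries $V$, once the codomain of $S'$ is large enough~\cite{Uhl}. Stacking factors shows that $\beta(\sum_iG_i,\sum_iG_i')^2\le\sum_i\beta(G_i,G_i')^2$. In particular, $\beta(G,G+N)^2\le\Tr N$ for $N\ge0$.

For $\Delta>0$ with eigenvalues $d_i$, and Hermitian $X$ written in an eigenbasis of $\Delta$, put
\begin{equation}\label{eq:chi}
\|X\|_\Delta^2=\sum_{i,j}\frac{|X_{ij}|^2}{2(d_i+d_j)}=\max_{Z=Z^\dagger}\big(\Tr XZ-\Tr\Delta Z^2\big).
\end{equation}
This Hilbert norm is nonincreasing in $\Delta$, by the second expression.

\begin{lemma}\label{lem:bures}
Let $G,G'\ge0$ and $\Delta>0$.
\begin{enumerate}
\item[(i)] If $G\ge c\Delta$ and $G'\ge c'\Delta$ with $c>0$ and $c'\ge0$, then $\beta(G,G')\le\frac{2}{\sqrt c+\sqrt{c'}}\|G-G'\|_\Delta$.
\item[(ii)] If $G+G'\le2c\Delta$, then $\|G-G'\|_\Delta\le\sqrt c\,\beta(G,G')$.
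\item[(iii)] (Stability.) For every $0<\theta\le1$,
\[
\beta(G,G')\le2\sqrt\theta\,\beta(G,\Delta)+\sqrt{8/\theta}\,\|G-G'\|_\Delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $0\le t<1$, let $G_t=(1-t)G+tG'>0$, and let the Hermitian operator $Z_t$ solve $Z_tG_t+G_tZ_t=G'-G$. Solve $\dot S_t=S_tZ_t$ with $S_0=\sqrt G$. Then $S_t^\dagger S_t=G_t$, since both sides solve the same linear initial value problem. Also
\[
\|\dot S_t\|_2^2=\Tr G_tZ_t^2=\|G-G'\|_{G_t}^2\le\frac{\|G-G'\|_\Delta^2}{(1-t)c+tc'}.
\]
Integrate the square root over $t$.

(ii) Take optimal factors and set $M=(S+S')/2$ and $Y=S-S'$. Then $G-G'=M^\dagger Y+Y^\dagger M$ and $M^\dagger M\le(G+G')/2\le c\Delta$. For Hermitian $Z$,
\[
\Tr(G-G')Z\le2\|Y\|_2\|MZ\|_2\le c\|Y\|_2^2+\Tr\Delta Z^2.
\]
Now use \eqref{eq:chi}.

(iii) Take optimal factors $S,T$ for $G,\Delta$, and put $N=(T-S)^\dagger(T-S)$. Then $\Tr N=\beta(G,\Delta)^2$ and $\Delta\le2G+2N$, so $G+\theta N\ge\theta\Delta/2$. Apply (i) to $G+\theta N$ and $G'+\theta N$, with $c=\theta/2$ and $c'=0$. Adding $\theta N$ moves each of $G,G'$ by at most $\sqrt{\theta\Tr N}$.
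\end{proof}

On a direct sum $\cK=\bigoplus_x\cK_x$, let $\diag G$ denote the block-diagonal part of $G$, and define
\[
\sP(G)=\min\big\{\beta(G,\Delta')^2:\ \Delta'\ge0\text{ block diagonal}\big\}.
\]
The link between this distance and state discrimination is known~\cite{SO,XKH}, and the upper bound on $\sP(G)$ below is in \cite{LL}.

\begin{lemma}\label{lem:gram}
If $G=S^\dagger S$ with $S=(S_1,\dots,S_k)$, then $\sP(G)=\min\sum_x\Tr(I-M_x)S_xS_x^\dagger$, the minimum being over POVMs. If $\Delta=\diag G>0$, then
\begin{equation}\label{eq:gram}
\tfrac2{k+1}\|G-\Delta\|_\Delta^2\le\sP(G)\le\beta(G,\Delta)^2\le4\|G-\Delta\|_\Delta^2.
\end{equation}
If also $(1-\eta)\Delta\le G\le(1+\eta)\Delta$ with $0\le\eta<1$, the constants improve to $1/(1+\eta)$ and $1/(1-\eta)$.
\end{lemma}
\begin{proof}
Dilate a POVM as $M_x=V^\dagger\Pi_xV$, with $V$ an isometry and $\Pi_x$ mutually orthogonal projections. For $S'_x=\Pi_xVS_x$, the matrix $\Delta'=S'^\dagger S'$ is block diagonal and at most $\diag G$. The error of the POVM is $\|VS-S'\|_2^2$.

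Conversely, suppose that $S'^\dagger S'$ is block diagonal. The projections $\Pi_x$ onto the ranges of the $S'_x$ are then mutually orthogonal. For any isometry $V$, a POVM with $M_x\ge V^\dagger\Pi_xV$ has error at most $\sum_x\|(I-\Pi_x)VS_x\|_2^2\le\|VS-S'\|_2^2$. This proves the first claim and shows that some optimal $\Delta'$ satisfies $\Delta'\le\Delta$.

The upper bounds follow from Lemma~\ref{lem:bures}(i). The lower bounds follow from Lemma~\ref{lem:bures}(ii), because $G\le k\Delta$ and $\|G-\Delta\|_\Delta\le\|G-\Delta'\|_\Delta$.
\end{proof}

From now on,
\[
A_x=p_x\rho_x^{\otimes n},\qquad \cK_x=\operatorname{supp}A_x,\qquad S=(A_1^{1/2},\dots,A_k^{1/2}),\qquad G=S^\dagger S,\qquad \Delta=\bigoplus_xA_x.
\]
Thus $P_n=\sP(G)$.

For a non-orthogonal pair, write $\rho_x=\sum_i\lambda_i\kb{e_i}$ and $\rho_y=\sum_j\mu_j\kb{f_j}$ with positive eigenvalues. Let $L_{xy}$ take the value $\ln(\lambda_i/\mu_j)$ with probability $e^{\xi_{xy}}\lambda_i^s\mu_j^{1-s}|\langle e_i|f_j\rangle|^2$, where $s=s_{xy}$. This is a tilt of the distributions of \cite{NS}. Put $\nu_\rho=1/2$ if every closest pair has $0<s_{xy}<1$ and $\operatorname{Var}L_{xy}>0$, and $\nu_\rho=0$ otherwise.

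Call $\rho$ \emph{regular} if it is faithful and, for every closest pair, the states do not commute and $L_{xy}$ is not supported on an arithmetic progression.

\begin{lemma}\label{lem:Pn}
We have $P_n=\Theta(n^{-\nu_\rho}e^{-n\xi})$. If $\rho$ is faithful, then $\nu_\rho=1/2$, and each closest pair contributes $\Theta(P_n)$ to $\|G-\Delta\|_\Delta^2$. If $\rho$ is regular, then $P_n\sim C_\rho n^{-1/2}e^{-n\xi}$, where
\begin{equation}\label{eq:C}
C_\rho=\sum_{x<y\text{ closest}}\frac{p_x^{s_{xy}}p_y^{1-s_{xy}}}{\sin(\pi s_{xy})}\sqrt{\frac{\pi}{2\operatorname{Var}L_{xy}}}.
\end{equation}
\end{lemma}

For unique interior minimisers, the order of $P_n$ is due to \cite{CL}. The constant is needed only for Corollary~\ref{cor:explicit}. Appendix~\ref{app:Pn} proves the whole lemma.

\subsection{Shell decomposition of tensor powers}

We use an unnormalised form of Hayashi's universal symmetric state~\cite{Hay}. By Schur--Weyl duality, $\cH_\rho^{\otimes n}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda$, and the permutation-invariant operators are those of the form $\bigoplus_\lambda T_\lambda\otimes I$. Set $\Omega=\bigoplus_\lambda I/\dim\mathcal W_\lambda$. Its trace $g=\sum_\lambda\dim\mathcal V_\lambda$ is bounded by a polynomial in $n$. The operator $\Omega$ commutes with all invariant operators, and every invariant $T\ge0$ satisfies
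\begin{equation}\label{eq:Omega}
T\le(\Tr T)\,\Omega,\qquad \|T\|\le\Tr\Omega T.
\end{equation}

For integers $i\ge0$, the \emph{shell} $F_{x,i}$ is the spectral projection of $\Omega^{-1}\rho_x^{\otimes n}$ for the interval $(e^{-i-1},e^{-i}]$. The shells are invariant, commute with $A_x$, and sum to the projection onto $\cK_x$. Since $\Omega\le I$, they vanish unless $i=O(n)$. They split operators on $\cK$ into blocks $(x,i;y,j)$, whose contributions to $\|\cdot\|_\Delta^2$ add.

\begin{lemma}\label{lem:shell}
Let $x\ne y$.
\begin{enumerate}
\item[(i)] $\Tr F_{x,i}\rho_x^{\otimes n}\le ge^{-i}$ and $\Omega F_{x,i}\le e^{i+1}\rho_x^{\otimes n}$.
\item[(ii)] If $a+b>0$, then $\|F_{x,i}F_{y,j}\|^2\le e^{|a|+|b|}\,e^{ai+bj-n\phi_{xy}(a,b)}$.
\item[(iii)] If $X_{xy}=A_x^{1/2}KA_y^{1/2}$, the block $(x,i;y,j)$ contributes at most $ge^{-\max(i,j)}\|F_{x,i}KF_{y,j}\|^2$ to $\|X\|_\Delta^2$.
\item[(iv)] Suppose that $\rho$ is faithful and $\{x,y\}$ is not a commuting closest pair. For small $\gamma>0$, the norms $\|F_{x,i}F_{y,j}\|$ with $i,j\le n(\xi+\gamma)$ are uniformly exponentially small.
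\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition.

For (ii), let $T_x=\Omega^{-1}\rho_x^{\otimes n}$, $M=\rho_x^{a/2}\rho_y^{b/2}$, and $t=2/(a+b)$. Applying \eqref{eq:Omega} to $|M^{\otimes n}|^t$ gives
\[
\|T_x^{a/2}T_y^{b/2}\|=\|\Omega^{-1/t}M^{\otimes n}\|\le\|M\|_t^n.
\]
Multiply on the left by $F_{x,i}T_x^{-a/2}$, whose squared norm is at most $e^{ai+|a|}$, and similarly on the right.

For (iii), each squared matrix entry of $K$ is weighted in \eqref{eq:chi} by at most the smaller of the corresponding eigenvalues of $A_x$ and $A_y$. The contribution is therefore at most $\|F_{x,i}KF_{y,j}\|^2\min(\Tr F_{x,i}A_x,\Tr F_{y,j}A_y)$. Use (i).

Part (iv) follows from (ii) at $(a,b)=(s_{xy}/2,s_{yx}/2)$, where $\phi_{xy}>\xi/2$ by Lemma~\ref{lem:phi}(iii).
\end{proof}

Given $\gamma>0$, call a block $(x,i;y,j)$ \emph{dominant} if $\{x,y\}$ is closest, $|i-nu_{xy}|\le n\gamma$, and $|j-nu_{yx}|\le n\gamma$.

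\begin{lemma}\label{lem:dominant}
For each $\gamma>0$ there is $c>0$ such that, for large $n$, the non-dominant blocks contribute at most $e^{-cn}P_n$ to $\|G-\Delta\|_\Delta^2$.
\end{lemma}
\begin{proof}
Fix a non-orthogonal pair. Let $\mathcal D$ be the closed disc of radius $1/2$ about $(s_{xy},s_{yx})$, and define the continuous function
\[
\Gamma(v,w)=\max(v,w)+\max_{(a,b)\in\mathcal D}\big[\phi_{xy}(a,b)-av-bw\big].
\]
By Lemma~\ref{lem:shell}(ii) and (iii), a block contributes at most $\exp[-n\Gamma(i/n,j/n)+o(n)]$. Evaluation at the centre of $\mathcal D$ gives $\Gamma\ge\xi_{xy}\ge\xi$. If $\Gamma(v,w)=\xi$, then the pair is closest and the centre is a maximiser. The gradient there must vanish, so $(v,w)=(u_{xy},u_{yx})$.

The points $(i/n,j/n)$ lie in a fixed compact set. Hence $\Gamma-\xi$ is bounded away from zero on non-dominant blocks. There are $O(n^2)$ blocks, and $P_n=e^{-n\xi+o(n)}$.
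\end{proof}

\section{Asymptotics of the transformation task}\label{sec:main}

For $\lambda>0$, let $M(n,\lambda)$ be the largest $m$ with $P_n^\rho\le\lambda P_m^\sigma$. The three statements below hold for both classes of free operations, under the standing assumptions of Section~\ref{sec:overview}.

\begin{theorem}[Number of copies up to a bounded term]\label{thm:bounded}
For every fixed $\eps>0$,
\[
m^*(n,\eps)=Rn+\frac{\nu_\rho-\nu_\sigma}{\xi_\sigma}\ln n+O(1).
\]
In particular, the optimal rate and the strong converse rate both equal $R$.
\end{theorem}

\begin{theorem}[Optimal conversion error]\label{thm:main}
For every $r>r_0$ there is $c>0$ such that, for all large $n$ and all $m\ge rn$,
\begin{equation}\label{eq:main}
(1-e^{-cn})\frac{P_n^\rho}{P_m^\sigma}\le d'(n,m)\le\frac{P_n^\rho}{P_m^\sigma}.
\end{equation}
If the conversion is non-resonant, one may take $r<R$. Then, for every fixed $\eps>0$ and large $n$,
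\begin{equation}\label{eq:count}
M(n,\eps)\le m^*(n,\eps)\le M\Big(n,\frac{\eps}{1-e^{-cn}}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:explicit}
If $\rho$ and $\sigma$ are regular and the conversion is non-resonant, then for every fixed $\eps>0$,
\[
m^*(n,\eps)=\left\lfloor Rn+\frac1{\xi_\sigma}\ln\frac{\eps\,C_\sigma}{C_\rho\sqrt R}+o(1)\right\rfloor.
\]
\end{corollary}

\begin{remark}
For fixed dimensions and priors, Lebesgue-almost every pair of sources satisfies the hypotheses of the corollary. Almost every pair of states is faithful and noncommuting, has no orthogonal eigenvectors $e_i,f_j$, and has $\ln(\lambda_1/\lambda_2)/\ln(\mu_1/\mu_2)$ irrational. This gives regularity. By the implicit function theorem, $u_{xy}/\xi_{xy}$ is real analytic on the connected set of pairs of distinct faithful states. It is nonconstant by Lemma~\ref{lem:phi}(iii), so its level sets are null. This gives non-resonance.
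\end{remark}

\begin{remark}
The hypotheses of the corollary are symmetric in $\rho$ and $\sigma$. Applying it in both directions, with tolerance $\eps<1$ in each, returns at most $n-(2/\xi_\rho)\ln(1/\eps)+o(1)$ copies. The first-order reversibility of \cite{SDG} thus comes with an unavoidable loss for these sources, and the loss diverges as $\eps\to0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:bounded} --- Number of copies up to a bounded term}\label{sec:mp}

\begin{proof}
We first verify \eqref{eq:sandwich}. Measure the source optimally, obtaining a guess $y$. Under $\cptp$, prepare $\sigma_y^{\otimes m}$. Under CDS maps, draw $z$ from $q$, exchange the letters $y$ and $z$, and prepare $\sigma_z^{\otimes m}$. An always correct guess would produce $\sigma^{(m)}$ exactly, so
\begin{equation}\label{eq:mp}
\delta(n,m)\le P_n^\rho.
\end{equation}
For the other direction we follow \cite{SDG}. A CDS map cannot decrease the guessing error, since the guesser can apply the instrument and undo the permutation on the guess. The guessing errors of two classical-quantum states differ by at most their trace distance. Hence $P_n^\rho\le P_m^\sigma+\delta(n,m)$.

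It follows that $M(n,\eps)\le m^*(n,\eps)\le M(n,1+\eps)$. For fixed $\lambda$, Lemma~\ref{lem:Pn} shows that $M=M(n,\lambda)$ satisfies
\[
M\xi_\sigma+\nu_\sigma\ln M=n\xi_\rho+\nu_\rho\ln n+O(1).
\]
This gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} --- Optimal conversion error}

Achievability is \eqref{eq:mp}. For the converse it suffices to treat CDS maps and $m=\lceil rn\rceil$, because $\delta$ is nondecreasing in $m$. Write $\delta=\delta(n,m)$.

Since $r>r_0$, we can fix $\gamma>0$ with the following property. For every $u\in U$ and all $z\ne z'$, some $(a,b)\in\cQ$ satisfies
\begin{equation}\label{eq:margin}
r\phi^\sigma_{zz'}(a,b)\ge\xi+(a+b-1)u+4\gamma.
\end{equation}

\subsubsection{From a converter to a Gram matrix}

Let $\sum_\pi\mathcal P_\pi\otimes\cE_\pi$ be an optimal converter. Preceding it by a random permutation of the $n$ input systems does not change its output. We may therefore assume that each adjoint $\cE_\pi^*$ takes values in the invariant operators.

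Let $O_z=\sum_\pi\cE_\pi(A_{\pi^{-1}(z)})$ and $B_z=q_z\sigma_z^{\otimes m}$ be the blocks of the output and of the target. For any operators $0\le T_z\le I$,
\begin{equation}\label{eq:effects}
\sum_z\Tr T_zO_z\le\sum_z\Tr T_zB_z+\delta.
\end{equation}

Let $E_{z,l}$ be the shells of $\sigma_z^{\otimes m}$, and put $\Pi_z=\sum_{l\le n(\xi+\gamma)}E_{z,l}$. Choose Stinespring operators $V_\pi$ for $\cE_\pi$; identities on the environment are suppressed. The column $V=(V_\pi)_\pi$ is an isometry. Define the columns $W_x=(\Pi_{\pi(x)}V_\pi)_\pi$ and the positive semidefinite matrix
\[
G'=\big(A_x^{1/2}W_x^\dagger W_yA_y^{1/2}\big)_{x,y}.
\]
By \eqref{eq:effects} and Lemma~\ref{lem:shell}(i),
\begin{equation}\label{eq:close}
\beta(G,G')^2\le\sum_x\big\|(V-W_x)A_x^{1/2}\big\|_2^2=\sum_z\Tr(I-\Pi_z)O_z\le\delta+e^{-n(\xi+\gamma)+o(n)}.
\end{equation}

\subsubsection{Overlaps that the target can carry}

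Fix $\pi$ and $x$, and let $z=\pi(x)$ and $l\le n(\xi+\gamma)$. Since $\delta\le P_n=O(e^{-n\xi})$, inequality \eqref{eq:effects} gives
\[
p_x\Tr E_{z,l}\cE_\pi(\rho_x^{\otimes n})\le\Tr E_{z,l}B_z+\delta\le e^{n\gamma+o(n)}e^{-l}.
\]
The operator $F_{x,i}\cE_\pi^*(E_{z,l})F_{x,i}$ is positive and invariant. So \eqref{eq:Omega} and Lemma~\ref{lem:shell}(i) yield
\[
\|E_{z,l}V_\pi F_{x,i}\|^2\le\Tr\Omega F_{x,i}\cE_\pi^*(E_{z,l})\le e^{n\gamma+o(n)}e^{i-l}.
\]
The left side is also at most one. Hence, for every $a\in[0,1]$,
\begin{equation}\label{eq:transfer}
\|E_{z,l}V_\pi F_{x,i}\|^2\le e^{n\gamma+o(n)}e^{a(i-l)}.
\end{equation}
All the $o(n)$ terms here are uniform in the indices.

Let $\mathcal I$ be the set of integers $i\ge0$ within $n\gamma$ of $nU$. Take $x\ne y$ and $i,j\in\mathcal I$. The operator $F_{x,i}W_x^\dagger W_yF_{y,j}$ is a sum of $O(n^2)$ terms
\[
(F_{x,i}V_\pi^\dagger E_{z,l})\,(E_{z,l}E_{z',l'})\,(E_{z',l'}V_\pi F_{y,j}),
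\]
where $z=\pi(x)$, $z'=\pi(y)$, and $l,l'\le n(\xi+\gamma)$. Apply \eqref{eq:transfer} to the outer factors, with exponents $a$ and $b$, and Lemma~\ref{lem:shell}(ii) to the middle factor. The dependence on $l$ and $l'$ cancels. For any $(a,b)\in\cQ$, the term has squared norm at most
\begin{equation}\label{eq:term}
\exp\big[ai+bj-m\phi^\sigma_{zz'}(a,b)+2n\gamma+o(n)\big].
\end{equation}

Choose $u\in U$ with $|\max(i,j)-nu|\le n\gamma$. For each term, choose $(a,b)$ as in \eqref{eq:margin}. Then
\[
ai+bj-\max(i,j)\le(a+b-1)\max(i,j)\le n(a+b-1)u+n\gamma.
\]
Together with \eqref{eq:margin}, \eqref{eq:term}, and $m\ge rn$, this gives
\begin{equation}\label{eq:nohost}
e^{-\max(i,j)}\big\|F_{x,i}W_x^\dagger W_yF_{y,j}\big\|^2\le e^{-n(\xi+\gamma)+o(n)}\qquad(x\ne y,\ i,j\in\mathcal I).
\end{equation}

\subsubsection{From the Gram matrix to a measurement}

Let $F_x=\sum_{i\in\mathcal I}F_{x,i}$. Decompose $\cK$ into the single subspace $\bigoplus_x\operatorname{ran}F_x$ and the $k$ subspaces $\cK_x\ominus\operatorname{ran}F_x$. Let $\Phi$ be the pinching channel for this decomposition. It fixes $\Delta$. Among the blocks with $x\ne y$, it keeps exactly those with $i,j\in\mathcal I$, which include all dominant blocks. Put $\Delta'=\diag\Phi(G')\ge0$.

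For some $c_1>0$, with $\eta=e^{-c_1n}$ and $n$ large, we have
\[
\|G-\Phi(G)\|_\Delta^2\le\eta^4P_n,\qquad
\|\Phi(G')-\Delta'\|_\Delta^2\le\eta^4P_n,\qquad
\beta(G,G')^2\le\delta+\eta^2P_n.
\]
The first bound is Lemma~\ref{lem:dominant}. The second follows from \eqref{eq:nohost} and Lemma~\ref{lem:shell}(iii). The third is \eqref{eq:close}.

By \eqref{eq:gram}, $\beta(G,\Delta)=O(\sqrt{P_n})$. By contractivity and $\delta\le P_n$,
\[
\beta(\Phi(G'),\Delta)\le\beta(G',G)+\beta(G,\Delta)=O(\sqrt{P_n}).
\]
Lemma~\ref{lem:bures}(iii) with $\theta=\eta^2$ now shows that both $\beta(G,\Phi(G))$ and $\beta(\Phi(G'),\Delta')$ are $O(\eta\sqrt{P_n})$. Since $\Delta'$ is block diagonal,
\begin{align*}
\sqrt{P_n}\le\beta(G,\Delta')
&\le\beta(G,\Phi(G))+\beta(\Phi(G),\Phi(G'))+\beta(\Phi(G'),\Delta')\\
&\le\sqrt\delta+O(\eta\sqrt{P_n}).
\end{align*}
Thus $\delta\ge(1-O(\eta))P_n$, which proves \eqref{eq:main} for any $c<c_1$.

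In the non-resonant case, Lemma~\ref{lem:res} allows $r<R$. Theorem~\ref{thm:bounded} gives $m^*(n,\eps)\ge rn$ for large $n$, and \eqref{eq:count} follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
By Theorem~\ref{thm:bounded}, only $m=Rn+O(1)$ matters. For such $m$, \eqref{eq:main} and Lemma~\ref{lem:Pn} give
\[
d'(n,m)=(1+o(1))\,\frac{C_\rho\sqrt R}{C_\sigma}\,e^{m\xi_\sigma-n\xi_\rho}.
\]
Apply this to $d'(n,m^*)\le\eps<d'(n,m^*+1)$.
\end{proof}

\section{Conversion below the threshold}\label{sec:sharp}

\begin{theorem}[Optimality of the threshold]\label{thm:sharp}
Let both sources be faithful. Let the free operations be CDS maps, or $\cptp$ maps with $k=2$. If $0<r<r_0$, then
\[
\limsup_{n\to\infty}\frac{\delta(n,\lfloor rn\rfloor)}{P_n^\rho}<1.
\]
If $U$ has one element, as it does for $k=2$, then the ratio tends to zero.
\end{theorem}

In this setting, measuring and preparing is therefore asymptotically optimal at some positive rate below $R$ if and only if the conversion is non-resonant.

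The better protocol moves the dominant overlaps into the target coherently. Splitting a Gram matrix into branches is familiar from transformations of pure states~\cite{CJW}. The relation between pure-state overlaps and $\alpha$-$z$ divergences is central to \cite{VTH}.

\subsection{A partly coherent converter}

As before, $B_z=q_z\sigma_z^{\otimes m}$. The letter $\cL$ denotes an auxiliary space.

\begin{lemma}\label{lem:host}
For each $e$ in a finite nonempty set, let $\pi_e$ be a permutation and let $T^e=(T^e_1,\dots,T^e_k)$ map $\cK$ to $\cH_\sigma^{\otimes m}\otimes\cL$. Suppose that $0<\eta<1$ and
\begin{equation}\label{eq:fit}
\sum_e\Tr_{\cL}T^e_{\pi_e^{-1}(z)}\big(T^e_{\pi_e^{-1}(z)}\big)^\dagger\le\eta B_z\qquad\text{for all }z.
\end{equation}
Put $G_1=\sum_e(T^e)^\dagger T^e$. Under CDS maps, every block-diagonal $\Delta'\ge0$ satisfies
\[
\delta(n,m)\le\frac{\beta(G,G_1+\Delta')^2}{1-\eta}.
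\]
The same holds under $\cptp$ if every $\pi_e$ is the identity.
\end{lemma}
\begin{proof}
Stack the $T^e$ and $\sqrt{\Delta'}$ into a factor $T$ of $G_1+\Delta'$. After enlarging $\cL$, choose an isometry $V$ such that $Z=VS-T$ satisfies $\|Z\|_2=\beta(G,G_1+\Delta')$. Write $Z^e$ and $Z^0$ for its components in the summands labelled $e$ and in $\cK$.

Apply $V$, and measure whether the system lies in a summand $e$ or in a summand $\cK_y$. On outcome $e$, apply $\pi_e$ and trace out $\cL$. Let $O$ be the total subnormalised output of these outcomes, and let $B=\sigma^{(m)}$. The inequality $(X+Y)(X+Y)^\dagger\le XX^\dagger/\eta+YY^\dagger/(1-\eta)$ and \eqref{eq:fit} give
\[
\Tr(O-B)_+\le\frac1{1-\eta}\sum_e\|Z^e\|_2^2.
\]

On outcome $\cK_y$, use $y$ as the guess in the CDS protocol of Section~\ref{sec:mp}, with the state proportional to $(B-O)_+$ as its target. If that operator is zero, use any target. A correct guess has probability at most $1-\Tr O\le\Tr(B-O)_+$. Wrong guesses produce an output $N$ with $\Tr N\le\|Z^0\|_2^2$, since $\sqrt{\Delta'}$ is block diagonal. The complete output is at most
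\[
O+(B-O)_++N=B+(O-B)_++N,
\]
which proves the bound.

Under $\cptp$, prepare the state proportional to $(B_y-O_y)_+$ on outcome $\cK_y$. Since $p=q$, the same estimate holds block by block.
\end{proof}

\begin{lemma}\label{lem:vectors}
Let $\sigma_1,\sigma_2$ be faithful, $0<u\le\xi$, and $0<r<r_0$. Suppose that
\begin{equation}\label{eq:room}
r_0\,\phi^\sigma_{12}(a,b)\le\xi+(a+b-1)u\qquad\text{on }\cQ.
\end{equation}
Then there is $\theta\in(0,1)$ such that, for large $n$ and $m=\lfloor rn\rfloor$, there are vectors $\psi_1,\psi_2\in\cH_\sigma^{\otimes m}\otimes\cL$ of norm at most one with
\[
\Tr_\cL\kb{\psi_z}\le e^{n\theta u}\sigma_z^{\otimes m}\qquad(z=1,2).
\]
Their inner product $\omega$ is positive. It satisfies $\omega^2\ge e^{-n\theta(\xi-u)}$ if $u<\xi$, and $\omega\to1$ if $u=\xi$.
\end{lemma}

The proof is in Appendix~\ref{app:vectors}.

\subsection{Proof of Theorem~\ref{thm:sharp} --- Optimality of the threshold}

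\begin{proof}
Choose $u\in U$ and a target pair attaining the maxima in \eqref{eq:r0}. Call the pair $(1,2)$; its order is immaterial because $\phi^\sigma_{21}(a,b)=\phi^\sigma_{12}(b,a)$. Then \eqref{eq:room} holds, and $u>0$ by Lemma~\ref{lem:phi}(iv). Take $\theta,\psi_1,\psi_2,\omega$ from Lemma~\ref{lem:vectors}.

For $v\in U$, put $F_x^v=\sum_{|i-nv|\le n\gamma}F_{x,i}$. We take $\gamma>0$ small enough that these windows are disjoint and that the finitely many conditions below hold. Let $G^v$ be the compression of $G$ to $\bigoplus_x\operatorname{ran}F_x^v$. Let $J$ consist of the dominant blocks of $G$ belonging to closest pairs of level $u$.

We shall construct $T^e$ satisfying \eqref{eq:fit} such that
\begin{equation}\label{eq:goal}
\eta\to0,\qquad \diag G_1\le\diag G^u,\qquad G_1-\diag G_1=(1-o(1))J.
\end{equation}
Here $e=\{x<y\}$ runs over the closest pairs of level $u$, and $\pi_e$ sends $x,y$ to $1,2$. For $k=2$, this is the identity. Only the components $T_x^e$ and $T_y^e$ are nonzero, and their second tensor factor is included in $\cL$.

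\smallskip\noindent\emph{Case $u<\xi$.} Set
\[
T_x^e=k^{-1/2}\,\psi_1\otimes F_x^uA_x^{1/2},\qquad
T_y^e=k^{1/2}\omega^{-1}\,\psi_2\otimes F_x^uF_y^uA_y^{1/2}.
\]
The off-diagonal part of $G_1$ is exactly $J$. Lemma~\ref{lem:shell}(ii) at $(s_{xy},s_{yx})$ gives $\|F_x^uF_y^u\|^2\le e^{-n(\xi-u-\gamma)+o(n)}$. For $\gamma<(1-\theta)(\xi-u)$, we eventually have $k\|F_x^uF_y^u\|\le\omega$. Each pair then adds at most $F_w^uA_w/k$ to the diagonal block of either of its letters $w$, which proves the second condition in \eqref{eq:goal}. Since $\Tr F_w^uA_w\le e^{-n(u-\gamma)+o(n)}$, condition \eqref{eq:fit} holds with $\eta\to0$ when $\gamma<(1-\theta)u$.

\smallskip\noindent\emph{Case $u=\xi$.} By Lemma~\ref{lem:phi}(iii), the pairs $e$ are the commuting closest pairs. Thus $F^e=F_x^uF_y^u$ is a projection commuting with $A_x$ and $A_y$. We claim that $\|F^eF^{e'}\|\to0$ for distinct pairs $e=\{x,y\}$ and $e'=\{x,z\}$ sharing a letter. Their product is $F=F_x^uF_y^uF_z^u$, so the claim follows from Lemma~\ref{lem:shell}(iv) unless $\{y,z\}$ is also a commuting closest pair.

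In that remaining case, regard the three states as probability distributions, and let
\[
\zeta=\min_\tau\max_{w\in\{x,y,z\}}D(\tau\|\rho_w).
\]
We show that $\zeta>\xi$. Otherwise, the identity $s_{xy}D(\tau\|\rho_x)+s_{yx}D(\tau\|\rho_y)=\xi+D(\tau\|\tau_{xy})$ and its two analogues force a minimiser to equal $\tau_{xy}=\tau_{yz}=\tau_{zx}$. Each of the three functions $\ln(\tau/\rho_w)-\xi$ is then a negative multiple of each of the others. All three must vanish, which contradicts normalisation since $\xi>0$.

By the method of types, $\Tr\min_w\rho_w^{\otimes n}\le e^{-n\zeta+o(n)}$. On the other hand, each $\rho_w^{\otimes n}$ dominates $e^{-n(\xi+\gamma)-1}\Omega F$, and $\Tr\Omega F\ge1$ unless $F=0$. For $\gamma<\zeta-\xi$, we conclude that $F=0$ for large $n$. This proves the claim.

Consequently, $h=\max\{1,\max_x\|\sum_{e\ni x}F^e\|\}$ tends to one. Set
\[
T_x^e=h^{-1/2}\,\psi_1\otimes F^eA_x^{1/2},\qquad T_y^e=h^{-1/2}\,\psi_2\otimes F^eA_y^{1/2}.
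\]
The choice of $h$ gives $\diag G_1\le\diag G^u$. The off-diagonal part is $(\omega/h)J$, and $\eta\to0$ as in the first case. So \eqref{eq:goal} holds.

\smallskip\noindent\emph{Conclusion.} Let $\widehat G=G_1+\sum_{v\ne u}G^v+\Delta_0$, where the block-diagonal operator $\Delta_0$ is chosen so that $\diag\widehat G=\Delta$. By \eqref{eq:goal}, $\Delta_0\ge0$. By \eqref{eq:goal} and Lemma~\ref{lem:dominant}, $\|G-\widehat G\|_\Delta^2=o(P_n)$. Lemma~\ref{lem:bures}(iii) then gives $\beta(G,\widehat G)^2=o(P_n)$.

Since $\sum_vF_x^vA_x\le A_x$, the POVM expression for $\sP$ shows that $\sum_v\sP(G^v)\le P_n$. Replace each $G^v$ with $v\ne u$ in $\widehat G$ by a nearest block-diagonal operator, and apply Lemma~\ref{lem:host}. We obtain
\[
\delta(n,\lfloor rn\rfloor)\le\sum_{v\ne u}\sP(G^v)+o(P_n)\le P_n-\sP(G^u)+o(P_n).
\]
By \eqref{eq:gram} and Lemmas~\ref{lem:Pn} and~\ref{lem:dominant}, $\sP(G^u)\ge\frac2{k+1}\|J\|_\Delta^2=\Theta(P_n)$. This proves the first assertion. If $U=\{u\}$, the sum is empty, which proves the second.
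\end{proof}

\section{Examples}

Take $k=2$, uniform priors, and $0<Q<1$. The \emph{erasure source} has the qutrit states $(1-Q)\kb{x}+Q\kb{0}$ for $x=1,2$. The \emph{pure source} consists of two pure states with squared overlap $Q$. Both have Chernoff divergence $\xi=-\ln Q$, so $R=1$ in either direction. Direct calculation gives
\[
\begin{array}{l|ccc}
 & \phi_{12}(a,b) & u_{12}=u_{21} & P_n\\ \hline
\text{erasure} & (a+b)\xi & \xi & Q^n/2\\
\text{pure} & \xi & 0 & (1-\sqrt{1-Q^n})/2
\end{array}
\]
Both conversions are non-resonant. From the erasure source to the pure source, $r_0=0$, and Theorem~\ref{thm:main} gives $d'(n,n)\to2$. In the other direction, $r_0=1/2$ and $d'(n,n)\to1/2$. The bounds \eqref{eq:sandwich} only confine the limit points to $[1,2]$ and $[0,1/2]$.

For an arbitrary faithful binary source, \eqref{eq:r0} gives $r_0=(1-\kappa_\rho)R$ when the target is pure and $r_0=(1+\kappa_\rho)R/2$ when the target is an erasure source.

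Some condition of non-resonance is necessary at rate $R$. If $\sigma=\rho$, then $d'(n,n)=0$, although $P_n^\rho/P_n^\sigma=1$.

\section{Summary and open questions}

Above the threshold $r_0$, the best converter has the same error as the best measurement, up to an exponentially small relative correction. For non-resonant sources this range contains the Chernoff ratio, and for regular non-resonant sources it yields the constant term in the number of copies. For faithful sources and CDS maps, the threshold is optimal.

We have not determined the constant term at resonance, where Theorem~\ref{thm:bounded} leaves a bounded gap. It would be interesting to find it for noncommuting resonant sources. For $k\ge3$, the exact threshold under $\cptp$ may be smaller than $r_0$, because such maps cannot choose which target pair receives an overlap. Finally, our shells rely on finite dimension, whereas the discrimination bounds of \cite{CL,LL} do not, so one may ask for an infinite-dimensional version of Theorem~\ref{thm:main}.

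\appendix

\section{Proof of Lemma~\ref{lem:phi} --- Properties of $\phi_{xy}$}\label{app:phi}

Put $M=\rho_x^{a/2}\rho_y^{b/2}$, so that $\phi=\phi_{xy}=-(a+b)\ln\Tr(MM^\dagger)^{1/(a+b)}$.

(i) The matrix $M$ is analytic in $(a,b)$ and has constant rank, so $\phi$ is analytic. Nonnegativity on $\cQ$ is H\"older's inequality. For concavity we use the three-lines theorem for Schatten norms (see \cite{Bei}). It states that a bounded holomorphic matrix function $f$ on $0\le\operatorname{Re}z\le1$ satisfies
\[
\|f(\theta)\|_{t_\theta}\le\sup_{v\in\mathbb R}\|f(\mathrm iv)\|_{t_0}^{1-\theta}\,\sup_{v\in\mathbb R}\|f(1+\mathrm iv)\|_{t_1}^{\theta},\qquad \frac1{t_\theta}=\frac{1-\theta}{t_0}+\frac\theta{t_1},
\]
for $t_0,t_1\ge1$ and $0<\theta<1$. Apply it to $M$, with $(a,b)$ affine in $z$. Imaginary powers of states are contractions, and the reciprocal Schatten index $(a+b)/2$ is affine. Concavity follows.

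(ii) The value is immediate. We have $\partial_a(MM^\dagger)=\frac12\{\ln\rho_x,MM^\dagger\}$, and $MM^\dagger=e^{-\xi_{xy}}\tau_{xy}$ at $(s,1-s)$. At that point,
\[
\partial_a\phi=\xi_{xy}+\Tr\tau_{xy}\ln(e^{-\xi_{xy}}\tau_{xy})-\Tr\tau_{xy}\ln\rho_x=u_{xy}.
\]
The other derivative is symmetric. The order relations hold because $s$ maximises $t\mapsto\phi(t,1-t)$ on $[0,1]$.

(iii) Let $X=\rho_x^{s/2}$ and $Y=\rho_y^{(1-s)/2}$. Then
\[
2\phi\big(\tfrac s2,\tfrac{1-s}2\big)=-\ln\Tr XYXY=-\ln\big(e^{-\xi_{xy}}-\tfrac12\|[X,Y]\|_2^2\big).
\]
By (ii) and concavity,
\[
\max(u_{xy},u_{yx})=su_{xy}+(1-s)u_{yx}\le2\xi_{xy}-2\phi\big(\tfrac s2,\tfrac{1-s}2\big).
\]
These relations give both inequalities and their strictness. If $X$ and $Y$ commute, then $\phi(ts,t(1-s))=t\xi_{xy}$ for all $t>0$, which gives both equalities.

(iv) The trace in \eqref{eq:xi} equals one at the endpoints and is smaller at $1/2$, so $0<s<1$. If $u_{xy}=0$, then $\tau_{xy}=\rho_x$. This makes $\rho_y^{1-s}$ proportional to $\rho_x^{1-s}$, so the states coincide. \qed

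\section{Proof of Lemma~\ref{lem:Pn} --- Asymptotics of the discrimination error}\label{app:Pn}

By \eqref{eq:chi}, a non-orthogonal pair $x<y$, with $s=s_{xy}$, contributes
\begin{equation}\label{eq:harm}
p_x^sp_y^{1-s}e^{-n\xi_{xy}}\,\mathbb E\,h_s\Big(\Sigma_n+\ln\frac{p_x}{p_y}\Big),\qquad h_s(t)=\frac{e^{(1-s)t}}{1+e^t},
\end{equation}
to $\|G-\Delta\|_\Delta^2$. Here $\Sigma_n$ is a sum of $n$ independent copies of $L_{xy}$. Since $0<h_s\le1$, pairs that are not closest are exponentially negligible.

The mean of $L_{xy}$ is the derivative of $t\mapsto\ln\Tr\rho_x^t\rho_y^{1-t}$ at $s$. If $s=0$, the mean is nonnegative, so $\Pr(\Sigma_n\ge0)$ is bounded below and the expectation in \eqref{eq:harm} is $\Theta(1)$. The case $s=1$ is symmetric. If $0<s<1$, the mean is zero. Zero variance then gives $\Sigma_n=0$, and the expectation is again $\Theta(1)$.

Suppose that $0<s<1$ and the variance is positive. By the Berry--Esseen theorem, $\Sigma_n$ lies in any unit interval with probability $O(n^{-1/2})$. It lies in a fixed, sufficiently long interval about zero with probability at least a constant times $n^{-1/2}$. Since $h_s$ decays exponentially at both ends, the expectation is $\Theta(n^{-1/2})$.

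Together with \eqref{eq:gram}, this proves the order of $P_n$. For distinct faithful states the last case applies, since $L_{xy}=0$ would make $\Tr\rho_x^t\rho_y^{1-t}$ constant. This proves the second assertion.

Now let $\rho$ be regular. The nonlattice local limit theorem~\cite{Sto} states that
\[
\sqrt{2\pi n\operatorname{Var}L_{xy}}\;\Pr(\Sigma_n\in[t_1,t_2])\to t_2-t_1
\]
for every bounded interval. The bound on unit intervals controls the tails of $h_s$, and $\int h_s=\pi/\sin(\pi s)$. Hence $\|G-\Delta\|_\Delta^2\sim C_\rho n^{-1/2}e^{-n\xi}$.

Compress $G$ and $\Delta$ to the shells with $i\le n(\xi+\gamma)$, obtaining $\widetilde G$ and $\widetilde\Delta$. The removed trace is at most $e^{-n(\xi+\gamma)+o(n)}$. So both $\sP(G)$ and $\|G-\Delta\|_\Delta^2$ change by $o(P_n)$, by the POVM expression and Lemma~\ref{lem:shell}(iii), respectively. For small $\gamma$, Lemma~\ref{lem:shell}(iv) gives $\|\widetilde\Delta^{-1/2}\widetilde G\widetilde\Delta^{-1/2}-I\|\to0$. The last part of Lemma~\ref{lem:gram} now yields $P_n\sim\|G-\Delta\|_\Delta^2$. \qed

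\section{Proof of Lemma~\ref{lem:vectors} --- Overlapping vectors in the target}\label{app:vectors}

Fix $r'\in(r,r_0)$ and $\theta\in(r/r',1)$, and write $\phi=\phi^\sigma_{12}$. A choice of phase makes $\omega$ positive.

\smallskip\noindent\emph{Case $u<\xi$.} Call $(u_1,u_2,t)\in\mathbb R^3$ \emph{attainable} if, for some $\ell\ge1$, there are vectors of norm at most one with
\[
\Tr_\cL\kb{\psi_z}\le e^{\ell u_z}\sigma_z^{\otimes\ell},\qquad|\langle\psi_1|\psi_2\rangle|^2\ge e^{-\ell t}.
\]
The closure $\mathcal S$ of the attainable set is convex, by taking tensor products. Attainability is preserved when a coordinate is increased. It is also preserved on adding $(-h,0,h)$ or $(0,-h,h)$ with $h\ge0$, by shrinking one vector. Taking $\psi_1=\psi_2$ of norm one gives an attainable point with $t=0$, since the states are faithful.

We claim that $(u,u,\xi-u)/r_0\in\mathcal S$. Otherwise some linear functional $au_1+bu_2+ct$ is smaller at this point than its infimum over $\mathcal S$. The closure properties force $0\le a,b\le c$, so we may take $c=1$. The point with $t=0$ excludes $a=b=0$. Thus $(a,b)\in\cQ$, and \eqref{eq:room} gives
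\begin{equation}\label{eq:sep}
\inf_{\mathcal S}(au_1+bu_2+t)>\phi(a,b).
\end{equation}

Let $E_{z,i}$ be the shells on $\ell$ copies. The triangle inequality, H\"older's inequality, and Lemma~\ref{lem:shell}(i) give
\[
e^{-\ell\phi(a,b)/2}\le e^{o(\ell)}\sum_{i,j}e^{-(ai+bj)/2}\,\|E_{1,i}E_{2,j}\|.
\]
So some $i,j$ satisfy $\|E_{1,i}E_{2,j}\|^2\ge e^{ai+bj-\ell\phi(a,b)-o(\ell)}$. This norm is attained in one Schur--Weyl summand. It is the overlap of unit vectors $v_1,v_2\in\mathcal V_\lambda$ in the ranges of the respective components of the two projections.

Let $\psi_z$ be $v_z$ tensored with a fixed maximally entangled vector of $\mathcal W_\lambda\otimes\cL$. Then
\[
\Tr_\cL\kb{\psi_1}\le\Omega E_{1,i}\le e^{i+1}\sigma_1^{\otimes\ell},
\]
and similarly for $\psi_2$. The resulting attainable point has $au_1+bu_2+t\le\phi(a,b)+o(1)$. For large $\ell$ this contradicts \eqref{eq:sep}, proving the claim.

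The point $(u,u,\xi-u)/r'$ is strictly larger in every coordinate, so it is attainable for some fixed $\ell$. Take $\lceil m/\ell\rceil$ tensor copies of its vectors, and move the surplus systems into $\cL$. Since $(m+\ell)/r'\le n\theta$ for large $n$, these vectors have the required properties.

\smallskip\noindent\emph{Case $u=\xi$.} Insert $(a,b)=(ts,t(1-s))$ in \eqref{eq:room}, divide by $t$, and let $t\to0$. The Lie--Trotter formula and the Gibbs variational principle give, for all $s\in[0,1]$,
\[
\min_\tau\big[sD(\tau\|\sigma_1)+(1-s)D(\tau\|\sigma_2)\big]=-\ln\Tr e^{s\ln\sigma_1+(1-s)\ln\sigma_2}\le\xi/r_0.
\]
By the minimax theorem, some state $\tau$ has $D(\tau\|\sigma_z)\le\xi/r_0$ for both $z$.

We use the asymptotic equipartition property of the smooth max-relative entropy~\cite[Chapter~6]{Tom}. For every $v>D(\tau\|\sigma_z)$, it provides subnormalised states $\tau_{z,m}\le e^{mv}\sigma_z^{\otimes m}$ with $\beta(\tau_{z,m},\tau^{\otimes m})\to0$. Take $v=\xi/r'$. By Uhlmann's theorem, these states have purifications $\psi_z$ at distance $o(1)$ from a common purification of $\tau^{\otimes m}$. Their inner product tends to one. \qed

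\end{document}
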